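# Resolvents of equilibrium problems and the Fisher–Rao distance on a complete CAT(1) space of diameter at most π/2

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We extend the logarithmic cosine resolvent of a monotone equilibrium problem from points to separably supported probability measures. The space is a complete CAT(1) space of diameter at most $\pi/2$, and the constraint set lies at distance less than $\pi/2$ from each point. We prove that the resolvent is single-valued, everywhere defined, and nonexpansive with respect to the normalized Fisher–Rao distance. Among barycenters given by a concave function of the cosine with continuous positive derivative, only the logarithmic one has this property on all such spaces. As an application, a semigroup satisfying Klawe's condition, for instance a left cancellative one, is left amenable if and only if all its nonexpansive actions on such spaces have approximate common fixed points.

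## 1. INTRODUCTION

Let $K$ be a closed convex subset of a geodesic space $X$ and $f\colon K\times K\to\mathbb R$ a bifunction. The equilibrium problem for $f$ asks for a point $z\in K$ with $f(z,\cdot)\ge0$. Its resolvents were studied in linear spaces by Blum and Oettli [4] and by Combettes and Hirstoaga [7], and in Hadamard spaces by Kimura and Kishi [15]. On an admissible complete CAT(1) space with the convex hull finite property, Kimura [14] proved, under the usual conditions on $f$, that for each $x\in X$ exactly one $z\in K$ satisfies

$$f(z,y)-\log\cos d(x,y)+\log\cos d(x,z)\ge0$$

for all $y\in K$. This perturbation had been used for convex functions in [13].

The logarithmic cosine function has a second role in [14]. In Lemma 3.1 of that paper, the minimizer of $-\sum_i w_i\log\cos d(x_i,\cdot)$ is shown to depend continuously on the weights $w_i$, as a step toward a KKM lemma. We ask whether this dependence has a modulus which is independent of the space and of the points, and whether the logarithm matters for it.

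For the Fréchet mean, which minimizes the mean squared distance, such questions have been studied in detail. It is nonexpansive for the Wasserstein distance $W_1$ on a Hadamard space [25]. On a CAT(1) space of radius less than $\pi/2$, stability estimates were obtained by Yokota [27] and by Boukhateb, Brunel, and Stromme [5]. Schötz [23] determined the optimal Lipschitz constants and showed that none exists at radius $\pi/2$. These results give no uniform estimate for admissible spaces, whose radii can be arbitrarily close to $\pi/2$.

In this paper, we work on a complete CAT(1) space of diameter at most $\pi/2$ and assume that $K$ is at distance less than $\pi/2$ from each point. Both conditions hold for admissible spaces. We define the resolvent $R_f\mu$ of a separably supported probability measure $\mu$, which includes both constructions of [14], and prove that

$$d(R_f\mu,R_f\nu)\le\arccos\int\sqrt{d\mu\,d\nu}.$$

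The constant is optimal, and neither an integrability condition nor the convex hull finite property is needed. In Section 4, we give two characterizations of the logarithm by this type of stability; the Fréchet mean turns out to have no uniform modulus at all. In Section 5, we show that, for a left reversible semigroup satisfying Klawe's condition, no nonexpansive action on such a space has larger displacements than the regular action. This yields a characterization of left amenability within the semigroups satisfying Klawe's condition.

Several ingredients have precedents. The first-order inequality used below, and its combination with the arithmetic–geometric mean inequality, come from [14]. Its linear counterpart is known for log-optimal portfolios [3, 19], and a related maximizer is the entropy map of Odell and Schlumprecht [22]. The Kirszbraun theorem of Lang and Schroeder [18] provides some nonexpansive map from a spherical orthant with prescribed images of the vertices. Our point is that one canonical barycenter does this for all configurations at once.

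## 2. PRELIMINARIES

We refer to [6] for CAT(1) spaces. A CAT(1) space is said to be admissible if all its distances are less than $\pi/2$. If $d(y,z)<\pi$ and $t\in[0,1]$, then $ty\oplus(1-t)z$ denotes the point of the geodesic $[y,z]$ at distance $t\,d(y,z)$ from $z$. We write

$$c_y(x)=\cos d(x,y).$$

**Theorem 2.1** (see [14, Theorem 2.1]). *Let $x,y,z$ be points of a CAT(1) space such that $d(x,y)+d(y,z)+d(z,x)<2\pi$ and $D=d(y,z)>0$. Then $y_t=ty\oplus(1-t)z$ satisfies*

$$c_{y_t}(x)\sin D\ge c_y(x)\sin tD+c_z(x)\sin(1-t)D$$

*for $t\in[0,1]$.*

It follows that the closed convex hull of a set of diameter at most $\pi/2$ again has diameter at most $\pi/2$.

Unless otherwise stated, $X$ is a nonempty complete CAT(1) space with $\operatorname{diam}X\le\pi/2$. Then $0\le c_y\le1$, and Theorem 2.1 gives

$$(2.1)\qquad c_{y_t}\ge c_z\cos tD+\frac{\sin tD}{\sin D}(c_y-c_z\cos D)\ge tc_y+(1-t)c_z,$$

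$$(2.2)\qquad c_{y_{1/2}}\cos\frac D2\ge\frac{c_y+c_z}2.$$

Let $K$ be a nonempty closed convex subset of $X$ such that

$$(2.3)\qquad d(x,K)<\frac\pi2\quad\text{for every }x\in X.$$

This is automatic if $X$ is admissible or $K=X$. As in [14], we impose the following conditions on $f\colon K\times K\to\mathbb R$.

- (E1) $f(y,y)=0$ for $y\in K$;
- (E2) $f(y,z)+f(z,y)\le0$ for $y,z\in K$;
- (E3) $f(y,\cdot)$ is convex and lower semicontinuous for $y\in K$;
- (E4) $\limsup_{t\downarrow0}f(ty\oplus(1-t)z,w)\le f(z,w)$ for $y,z,w\in K$.

Each $f(y,\cdot)$ is bounded below. Indeed, by lower semicontinuity and boundedness of $K$, there is $t\in\,]0,1[$ such that $-1\le f(y,tz\oplus(1-t)y)\le tf(y,z)$ for all $z\in K$.

Let $\mathcal P(X)$ be the set of Borel probability measures on $X$ with separable support of full measure. If probability measures $\mu,\nu$ have densities $u,v$ with respect to a measure $\lambda$, we put

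$$\rho(\mu,\nu)=\arccos\int\sqrt{uv}\,d\lambda,\qquad\tau(\mu,\nu)=1-\int\min\{u,v\}\,d\lambda.$$

These are independent of $\lambda$. The first is the spherical distance between $\sqrt u$ and $\sqrt v$ in $L^2(\lambda)$. We call it the Fisher–Rao distance; it is half of the distance that usually bears this name. The second is the total variation distance. By $\min\{u,v\}\le\sqrt{uv}$ and the Cauchy–Schwarz inequality,

$$(2.4)\qquad 1-\cos\rho\le\tau\le\sin\rho.$$

For discrete measures and any mapping $T$, the Cauchy–Schwarz inequality on each fiber of $T$ shows that the image measures satisfy

$$(2.5)\qquad\rho(T_*\mu,T_*\nu)\le\rho(\mu,\nu).$$

## 3. RESOLVENTS OF PROBABILITY MEASURES

Throughout this section, $X$, $K$, and $f$ are as in Section 2. We say that $z\in K$ is a *resolvent point* of $\mu\in\mathcal P(X)$ if $c_z>0$ holds $\mu$-almost everywhere and

$$(3.1)\qquad f(z,y)\ge\int\log\frac{c_y}{c_z}\,d\mu$$

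for every $y\in K$. Here the positive part of the integrand is required to be integrable, and the integral may be $-\infty$. For a Dirac measure on an admissible space, this is the definition in [14].

We first restate (3.1) without logarithms, using the convention $(\sin0)/0=1$.

**Lemma 3.1.** *Let $\mu\in\mathcal P(X)$ and $z\in K$, and suppose that $c_z>0$ holds $\mu$-almost everywhere. Writing $D=d(y,z)$, the following are equivalent:*

- (a) *$z$ is a resolvent point of $\mu$;*
- (b) *$\displaystyle\int\frac{c_y}{c_z}\,d\mu\le\cos D+\frac{\sin D}Df(z,y)$ for every $y\in K$;*
- (c) *$\displaystyle\int\frac{c_y}{c_z}\,d\mu\le\cos D-\frac{\sin D}Df(y,z)$ for every $y\in K$.*

*Proof.* The case $y=z$ is trivial, so let $D>0$. Put $h=c_y/c_z$ and $y_t=ty\oplus(1-t)z$.

Suppose (a). By (E1), (E3), and (2.1), we have

$$f(z,y)\ge\frac{f(z,y_t)}t\ge\int\frac1t\log\Big(\cos tD+\frac{\sin tD}{\sin D}(h-\cos D)\Big)d\mu.$$

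For $0<t\le1/2$, the integrand is at least $t^{-1}\log(1-t)\ge-2$. It converges to $(D/\sin D)(h-\cos D)$ as $t\downarrow0$. Hence Fatou's lemma gives (b).

Suppose (b), and put $a=f(z,y)/D$. The function $s\mapsto e^{-as}(\cos s+a\sin s)$ has derivative $-(1+a^2)e^{-as}\sin s\le0$ on $[0,D]$. Thus

$$\int h\,d\mu\le\cos D+a\sin D\le e^{aD},$$

and (a) follows from Jensen's inequality. Moreover, (b) implies (c) by (E2).

Finally, suppose (c). For $t\in\,]0,1[$, we have $0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,z)$. Applying (c) to $y_t$ and using (2.1), we obtain

$$\int h\,d\mu-\cos D\le-\frac{\sin D}{tD}f(y_t,z)\le\frac{\sin D}D\cdot\frac{f(y_t,y)}{1-t}.$$

Letting $t\downarrow0$ and using (E4), we get (b). $\square$

**Lemma 3.2.** *If $z$ and $w$ are resolvent points of $\mu$ and $\nu$, respectively, then*

$$(3.2)\qquad2\cos d(z,w)\ge\int\frac{c_w}{c_z}\,d\mu+\int\frac{c_z}{c_w}\,d\nu\ge2\cos\rho(\mu,\nu).$$

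*Proof.* Add Lemma 3.1 (b) for $z$, with $y=w$, to Lemma 3.1 (c) for $w$, with $y=z$. The terms containing $f$ cancel, and we get the first inequality.

Let $u,v$ be the densities of $\mu,\nu$ with respect to $\lambda=\mu+\nu$. At $\lambda$-almost every point of $\{uv>0\}$, both $c_z$ and $c_w$ are positive, and

$$u\frac{c_w}{c_z}+v\frac{c_z}{c_w}\ge2\sqrt{uv}.$$

The remaining parts of the integrals are nonnegative. This proves the second inequality. $\square$

We turn to existence. Closed convex hulls of finite sets need not be compact even in Hadamard spaces [11, 20], so it is desirable to avoid the convex hull finite property. For Hadamard spaces this was done in [17]. Here we replace the KKM lemma by the minimax theorem for matrices.

**Theorem 3.3.** *Every $\mu\in\mathcal P(X)$ has a resolvent point.*

*Proof.* Define $g\colon K\to[0,+\infty]$ by $g(y)=-\int\log c_y\,d\mu$, and let $K_0=\{g<+\infty\}$. The function $g$ is lower semicontinuous by Fatou's lemma and convex by (2.1). By (2.2),

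$$(3.3)\qquad g\Big(\frac12y\oplus\frac12z\Big)\le\frac{g(y)+g(z)}2+\log\cos\frac{d(y,z)}2.$$

In the first two steps we assume that $K_0\ne\emptyset$. We put $h(y,z)=f(y,z)+g(z)-g(y)$ for $y\in K_0$ and $z\in K$.

Step 1. Find $z\in K_0$ such that $h(y,z)\le0$ for every $y\in K_0$.

For $E=\{y_1,\dots,y_n\}\subset K_0$, let $\varphi_E=\max_ih(y_i,\cdot)$ and $m_E=\inf_K\varphi_E>-\infty$. The matrix $M=(h(y_i,y_j))$ satisfies $q^TMq\le0$ for every probability vector $q$, by (E2). By von Neumann's minimax theorem, there is a probability vector $p$ with

$$\sum_jp_jh(y_i,y_j)\le0\quad\text{for all }i.$$

Taking successive convex combinations of $y_1,\dots,y_n$, we find $v\in K$ such that $\chi(v)\le\sum_jp_j\chi(y_j)$ for every convex function $\chi$ on $K$. Therefore $m_E\le\varphi_E(v)\le0$.

Let $m=\sup_Em_E\le0$. For $\varepsilon>0$, the sets $C(E,\varepsilon)=\{\varphi_E\le m+\varepsilon\}$ are nonempty and closed, and they are directed downward by inclusion. Since $\varphi_E$ also satisfies (3.3), any $z,z'\in C(E,\varepsilon)$ satisfy

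$$-\log\cos\frac{d(z,z')}2\le m+\varepsilon-m_E.$$

Thus the family has members of arbitrarily small diameter. By completeness it has a common point $z$, which is the required point.

Step 2. Show that $z$ is a resolvent point.

Let $y\in K_0$ and $y_t=ty\oplus(1-t)z\in K_0$ with $t\in\,]0,1[$. We have

$$0=h(y_t,y_t)\le th(y_t,y)+(1-t)h(y_t,z)\le th(y_t,y),$$

and hence $f(y_t,y)\ge g(y_t)-g(y)$. By (E4) and the lower semicontinuity of $g$, we get $f(z,y)\ge g(z)-g(y)$. This inequality is trivial for $y\in K\setminus K_0$. Since $g(z)<+\infty$, it is exactly (3.1).

Step 3. For general $\mu$, find $o\in K$ such that $c_o>0$ almost everywhere.

By (2.3), the open sets $\{c_y>0\}$ with $y\in K$ cover $X$. Countably many of them, corresponding to $y_1,y_2,\dots$, cover the support of $\mu$. Put $o_1=y_1$ and $o_n=2^{-n}y_n\oplus(1-2^{-n})o_{n-1}$ for $n\ge2$. This is a Cauchy sequence. By (2.1), its limit $o$ satisfies

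$$c_o\ge2^{-n}\prod_{k>n}(1-2^{-k})\,c_{y_n}$$

for every $n$, and so it has the required property.

Step 4. Remove the assumption $K_0\ne\emptyset$.

For large $n$, let $\mu_n$ be the normalized restriction of $\mu$ to $A_n=\{c_o\ge1/n\}$. By Steps 1 and 2, $\mu_n$ has a resolvent point $z_n$. For $n\le k$, Lemma 3.2 gives

$$\cos d(z_n,z_k)\ge\sqrt{\mu(A_n)/\mu(A_k)}.$$

Since $\mu(A_n)\to1$, the sequence $\{z_n\}$ converges to some $z\in K$. For $y\in K$, put $D_n=d(y,z_n)$ and $D=d(y,z)$. By Lemma 3.1 (c) and (E3),

$$\begin{aligned}\limsup_{n\to\infty}\int_{A_n}\frac{c_y}{c_{z_n}}\,d\mu&\le\limsup_{n\to\infty}\mu(A_n)\Big(\cos D_n-\frac{\sin D_n}{D_n}f(y,z_n)\Big)\\&\le\cos D-\frac{\sin D}Df(y,z).\end{aligned}$$

Fatou's lemma with $y=o$ shows that $c_z>0$ almost everywhere. Applied to an arbitrary $y$, it shows that $z$ satisfies Lemma 3.1 (c). $\square$

We now obtain the main result of this section.

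**Theorem 3.4.** *Let $X$ be a complete CAT(1) space with $\operatorname{diam}X\le\pi/2$, let $K$ be a nonempty closed convex subset satisfying (2.3), and let $f$ satisfy (E1)–(E4). Then, the following hold:*

- (i) *every $\mu\in\mathcal P(X)$ has exactly one resolvent point, denoted by $R_f\mu$;*
- (ii) *for all $\mu,\nu\in\mathcal P(X)$,*
$$d(R_f\mu,R_f\nu)\le\rho(\mu,\nu);$$
- (iii) *if a sequence $\{\mu_n\}\subset\mathcal P(X)$ converges weakly to $\mu\in\mathcal P(X)$, then $R_f\mu_n\to R_f\mu$.*

*Proof.* Assertions (i) and (ii) follow from Theorem 3.3 and Lemma 3.2.

For (iii), put $z=R_f\mu$ and $z_n=R_f\mu_n$, and fix $\varepsilon>0$. The functions $c_z/(c_{z_n}+\varepsilon)$ are uniformly bounded and uniformly Lipschitz. Hence the difference of their integrals with respect to $\mu_n$ and $\mu$ tends to $0$; see [9, Theorem 11.3.3]. By (3.2),

$$2\cos d(z_n,z)+o(1)\ge\int\Big(\frac{c_{z_n}}{c_z}+\frac{c_z}{c_{z_n}+\varepsilon}\Big)d\mu\ge\int\max\Big\{0,2-\frac\varepsilon{c_z}\Big\}d\mu.$$

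The last integral tends to $2$ as $\varepsilon\downarrow0$, which proves (iii). $\square$

For example, (ii) shows that replacing $\mu$ by $(1-\varepsilon)\mu+\varepsilon\nu$ moves the resolvent by at most $\arcsin\sqrt\varepsilon$, whatever $\nu$ is.

When $K=X$ and $f=0$, we write $b\mu$ for $R_f\mu$ and call it the *logarithmic barycenter* of $\mu$. By Lemma 3.1, it is the unique point $z$ such that $c_z>0$ almost everywhere and

$$(3.4)\qquad\int\frac{c_y}{c_z}\,d\mu\le\cos d(y,z)\quad\text{for every }y\in X.$$

Let $X$ be the set of unit vectors of $\mathbb R^l$ with nonnegative coordinates, and let $e_1,\dots,e_l$ be the standard basis. Then (3.4) gives

$$b\Big(\sum_iw_i\delta_{e_i}\Big)=(\sqrt{w_1},\dots,\sqrt{w_l}).$$

Thus equality holds in Theorem 3.4 (ii) for every pair of such measures. Lemma 4.1 below shows that the constant is also optimal among admissible spaces.

By rescaling, we obtain an optimal estimate on each individual space. It applies, in particular, to every bounded Hadamard space.

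**Corollary 3.5.** *Let $Y$ be a complete CAT($\kappa$) space of diameter $D\in\,]0,+\infty[$, where $\kappa\le(\pi/2D)^2$. Then there is a mapping $B\colon\mathcal P(Y)\to Y$ which commutes with the isometries of $Y$ and satisfies $B\delta_x=x$ and*

$$d(B\mu,B\nu)\le\frac{2D}\pi\rho(\mu,\nu).$$

*No mapping with $B\delta_x=x$ for all $x$ has a smaller Lipschitz constant.*

*Proof.* The metric $(\pi/2D)d$ is CAT(1) and has diameter $\pi/2$. Let $B$ be its logarithmic barycenter. The last assertion holds because $\rho(\delta_x,\delta_y)=\pi/2$ for $x\ne y$. $\square$

## 4. CHARACTERIZATIONS OF THE LOGARITHMIC COSINE FUNCTION

In this section, all measures are finitely supported, and $X$ is an admissible complete CAT(1) space. Let $\Phi\colon\,]0,1]\to\mathbb R$ be concave and continuously differentiable with $\Phi'>0$, and put

$$\psi(t)=t\Phi'(t).$$

The function $G(y)=\int\Phi(c_y)\,d\mu$ has a unique maximizer $b_\Phi\mu$. Indeed, (2.2) and $\Phi'\ge\Phi'(1)$ give

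$$G\Big(\frac12y\oplus\frac12z\Big)\ge\frac{G(y)+G(z)}2+\Phi'(1)\Big(\sec\frac{d(y,z)}2-1\Big)\int\frac{c_y+c_z}2\,d\mu.$$

If $G(y)\ge G(y_0)$, then Jensen's inequality gives $\int c_y\,d\mu\ge\min_{\operatorname{supp}\mu}c_{y_0}>0$. Hence every maximizing sequence is a Cauchy sequence, and the assertion follows.

Inserting (2.1) in $G(y_t)\le G(z)$ and differentiating at $t=0$, we see that $z=b_\Phi\mu$ satisfies

$$(4.1)\qquad\int\Phi'(c_z)\big(c_y-c_z\cos d(y,z)\big)\,d\mu\le0\quad\text{for every }y\in X.$$

The next lemma supplies test examples. Spherical orthants serve a similar purpose in [2, 23].

**Lemma 4.1.** *Let $N_1,N_2\in\mathbb N$ and $\theta\in\,]0,\pi/2[$. Put $s=\cos\theta/\sqrt{N_1}$ and $t=\sin\theta/\sqrt{N_2}$, and define $\sigma\in\,]0,\pi/2[$ by*

$$\tan^2\sigma=\frac{\psi(s)}{\psi(t)}\tan^2\theta.$$

*Then, for $\eta>0$, there are admissible closed convex subsets $X_\eta$ of $\mathbb S^{N_1+N_2-1}$ and measures $\mu_\eta,\nu_\eta$ on $X_\eta$ such that $\rho(\mu_\eta,\nu_\eta)=\sigma$ and $d(b_\Phi\mu_\eta,b_\Phi\nu_\eta)\to\theta$ as $\eta\downarrow0$.*

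*Proof.* Let $l=N_1+N_2$, let $x_i^\eta$ be the normalization of $e_i+\eta(1,\dots,1)\in\mathbb R^l$, and let $X_\eta$ be the spherical convex hull of these $l$ points. It is compact and admissible. Let $\mu_\eta$ be uniform on the first $N_1$ points and $\mu'_\eta$ uniform on the others. Put

$$\nu_\eta=(\cos^2\sigma)\mu_\eta+(\sin^2\sigma)\mu'_\eta.$$

Then $\rho(\mu_\eta,\nu_\eta)=\sigma$.

Let $w_i$ be the weights of $\nu_\eta$. Let $y^*$ be the unit vector whose first $N_1$ coordinates are $s$ and whose remaining coordinates are $t$. By the choice of $\sigma$, we have $w_i\Phi'(y_i^*)=\lambda y_i^*$ for all $i$ with a common $\lambda>0$. Put $\Phi(0)=\lim_{r\downarrow0}\Phi(r)\in[-\infty,+\infty[$. By concavity, every nonnegative unit vector $y$ satisfies

$$(4.2)\qquad\sum_iw_i\Phi(y_i)\le\sum_iw_i\Phi(y_i^*)+\lambda(\langle y,y^*\rangle-1).$$

Since $y^*$ is a limit of points of $X_\eta$, any cluster point $y$ of $b_\Phi\nu_\eta$ as $\eta\downarrow0$ satisfies $\sum_iw_i\Phi(y_i)\ge\sum_iw_i\Phi(y_i^*)$. By (4.2), $y=y^*$. Thus $b_\Phi\nu_\eta\to y^*$.

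The same argument, with the sums restricted to $i\le N_1$, shows that $b_\Phi\mu_\eta\to N_1^{-1/2}(e_1+\dots+e_{N_1})$. The two limits are at distance $\theta$. $\square$

**Theorem 4.2.** *Let $\Phi$ be concave and continuously differentiable on $]0,1]$ with $\Phi'>0$. Put $L=\inf\psi$ and $M=\sup\psi$. Then, the following hold for finitely supported measures:*

- (i) *if $L>0$ and $M<+\infty$, then on every admissible complete CAT(1) space,*
$$1-\cos d(b_\Phi\mu,b_\Phi\nu)\le\frac ML\sin\rho(\mu,\nu);$$
- (ii) *otherwise, for any $\varepsilon>0$ and $\theta_0<\pi/2$, there are measures $\mu,\nu$ on an admissible closed convex subset of a finite-dimensional sphere such that $\rho(\mu,\nu)<\varepsilon$ and $d(b_\Phi\mu,b_\Phi\nu)>\theta_0$;*
- (iii) *$b_\Phi$ is nonexpansive with respect to $\rho$ on every admissible complete CAT(1) space if and only if $\Phi=a\log+\,a'$ with constants $a>0$ and $a'\in\mathbb R$.*

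*Proof.* For (i), put $z=b_\Phi\mu$, $w=b_\Phi\nu$, $C=\cos d(z,w)$, and $\tau=\tau(\mu,\nu)$. Add (4.1) for $\mu$, with $y=w$, to (4.1) for $\nu$, with $y=z$. On the common part $\min\{\mu,\nu\}$, which has mass $1-\tau$, the sum of the integrands is

$$\big(\Phi'(c_z)-\Phi'(c_w)\big)(c_w-c_z)+(1-C)\big(\psi(c_z)+\psi(c_w)\big)\ge2L(1-C).$$

Each of the two remaining parts has mass $\tau$ and integrand at least $-MC$. Therefore $L(1-\tau)(1-C)\le M\tau C$, that is,

$$1-C\le\frac{M\tau}{L(1-\tau)+M\tau}\le\frac ML\tau.$$

Now (i) follows from (2.4).

For (ii), fix $\theta\in\,]0,\pi/2[$ with $\theta>\theta_0$. If $L=0$, there are $r_k\downarrow0$ with $\psi(r_k)\to0$. For large $k$, we can choose $N_1$ so that $s\in[r_k,2r_k]$. Since $\Phi'$ is nonincreasing, $\psi(s)\le2\psi(r_k)$. If $M=+\infty$, there are $r_k\downarrow0$ with $\psi(r_k)\to+\infty$. We then choose $N_2$ so that $t\in[r_k/2,r_k]$, and obtain $\psi(t)\ge\psi(r_k)/2$. In either case, keeping the other integer equal to $1$, we can make $\sigma$ in Lemma 4.1 arbitrarily small. This proves (ii).

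The sufficiency in (iii) is contained in Theorem 3.4. Conversely, suppose that $b_\Phi$ is nonexpansive. Then $\theta\le\sigma$ in Lemma 4.1. Hence $\psi(s)\ge\psi(t)$ whenever $s,t>0$ and $N_1s^2+N_2t^2=1$ for some $N_1,N_2\in\mathbb N$. By symmetry, equality holds. Thus, for every $s\in\,]0,1[$, the function $\psi$ is constant on

$$\{\sqrt{1-Ns^2}\mid N\in\mathbb N,\ Ns^2<1\}.$$

These sets become dense in $]0,1]$ as $s\downarrow0$. By continuity, $\psi$ is constant, which proves (iii). $\square$

The Fréchet mean corresponds to $\Phi(t)=-\arccos^2t$. The perturbations $-\cos d$ and $\tan d\,\sin d$, the latter due to Kimura and Kohsaka [16], correspond to $\Phi(t)=t$ and $\Phi(t)=t-1/t$. All three fall under Theorem 4.2 (ii).

On spheres, there is also a characterization which does not assume any variational definition. Let $\mathcal M$ be the class of finitely supported probability measures on unit spheres of Euclidean spaces whose supports have diameter less than $\pi/2$. For $\mu\in\mathcal M$, let $\mu^{\otimes n}\in\mathcal M$ be the law of $x_1\otimes\dots\otimes x_n$, where the $x_i$ are independent with law $\mu$.

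Let $\mu\in\mathcal M$, and let $X$ be an admissible closed convex subset of the sphere containing its support. Then $p\in X$ equals $b\mu$ if and only if

$$(4.3)\qquad p=\int\frac x{\langle x,p\rangle}\,d\mu(x).$$

Indeed, (4.3) implies (3.4). Conversely, let $p=b\mu$ and let $u$ be the right-hand side of (4.3). Then $\langle u,p\rangle=1$, while (3.4) with $y=u/\|u\|\in X$ gives $\|u\|\le1$. Hence $u=p$. In particular, $b\mu$ lies in the spherical convex hull of the support and does not depend on $X$.

The following proof combines tensor powers with the law of large numbers, a method used by Aubrun and Nechita [1] to characterize $\ell_p$ norms.

**Theorem 4.3.** *Suppose that $B$ assigns to each $\mu\in\mathcal M$ a point of the spherical convex hull of its support. Then $B=b$ if and only if the following two conditions hold:*

- (B1) *$B(\mu^{\otimes n})=(B\mu)^{\otimes n}$ for all $\mu\in\mathcal M$ and $n\in\mathbb N$;*
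- (B2) *there are $\varepsilon>0$ and $\theta<\pi/2$ such that $d(B\mu,B\nu)\le\theta$ whenever $\mu,\nu\in\mathcal M$, $\operatorname{supp}\nu\subset\operatorname{supp}\mu$, and $\rho(\mu,\nu)\le\varepsilon$.*

*Proof.* The mapping $b$ satisfies (B1) by (4.3) and (B2) by Theorem 3.4.

Conversely, assume (B1) and (B2), and suppose that $q=B\mu$ differs from $p=b\mu$. By (3.4) and Jensen's inequality,

$$\int\log\frac{\langle x,q\rangle}{\langle x,p\rangle}\,d\mu(x)\le\log\langle p,q\rangle=-2\gamma,$$

where $\gamma>0$. By the law of large numbers, the $\mu^{\otimes n}$-measure of the convex cone

$$A_n=\{\xi\mid\langle\xi,q^{\otimes n}\rangle\le e^{-\gamma n}\langle\xi,p^{\otimes n}\rangle\}$$

tends to $1$. Let $\nu_n$ be the normalized restriction of $\mu^{\otimes n}$ to $A_n$. Then $\rho(\mu^{\otimes n},\nu_n)\to0$ and $B\nu_n\in A_n$. For large $n$, conditions (B1) and (B2) give

$$0<\cos\theta\le\langle B\nu_n,q^{\otimes n}\rangle\le e^{-\gamma n},$$

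which is a contradiction. $\square$

## 5. APPROXIMATE FIXED POINTS OF NONEXPANSIVE SEMIGROUPS

Let $X$ again be a complete CAT(1) space with $\operatorname{diam}X\le\pi/2$. If its radius is less than $\pi/2$, then every nonexpansive selfmapping has a fixed point [10]. If it is finite-dimensional, then its isometries have a common fixed point [2]. Without these assumptions, fixed points may fail to exist, and we look for approximate ones. For relations between amenability and nonexpansive actions in linear spaces, see [26] and the references therein.

Let a semigroup $S$ act on $X$ from the left by nonexpansive mappings. We say that the action has *approximate common fixed points* if, for every finite $F\subset S$ and $\varepsilon>0$, there is $y\in X$ with $d(sy,y)<\varepsilon$ for all $s\in F$. For a measure $\mu$ on $S$, we write $s_*\mu$ for its image under left multiplication by $s$.

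The semigroup $S$ is *left reversible* if $aS\cap a'S\ne\emptyset$ for all $a,a'\in S$. In this case, finitely many nonempty right ideals always have a common element. It satisfies *Klawe's condition* [12] if $ru=ru'$ implies $uw=u'w$ for some $w\in S$. Left cancellative semigroups and commutative semigroups satisfy this condition.

**Theorem 5.1** (Day [8]; see also [21]). *A semigroup $S$ is left amenable if and only if, for every finite $F\subset S$ and $\varepsilon>0$, there is a finitely supported probability measure $\mu$ on $S$ with $\tau(s_*\mu,\mu)<\varepsilon$ for all $s\in F$.*

In particular, left amenable semigroups are left reversible.

A nonexpansive mapping need not commute with $b$. We control the defect by the quantity

$$H(\mu)=-\int\log c_{b\mu}\,d\mu,$$

defined for finitely supported $\mu\in\mathcal P(X)$.

**Lemma 5.2.** *If $\mu\in\mathcal P(X)$ is supported on at most $l$ points, then $0\le H(\mu)\le\frac12\log l$. If $T\colon X\to X$ is nonexpansive, then*

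$$\cos d(Tb\mu,\,bT_*\mu)\ge e^{H(T_*\mu)-H(\mu)}.$$

*In particular, $H(T_*\mu)\le H(\mu)$.*

*Proof.* Write $\mu=\sum_iw_i\delta_{x_i}$ with $w_i>0$, and put $p=b\mu$. Taking $y=x_i$ in (3.4) and keeping only the $i$-th term, we get $w_i\le c_p(x_i)^2$. Hence

$$H(\mu)\le-\frac12\sum_iw_i\log w_i\le\frac12\log l.$$

Next, put $q=bT_*\mu$. We have $c_{Tp}(Tx_i)\ge c_p(x_i)$. By (3.4) and Jensen's inequality,

$$\log\cos d(Tp,q)\ge\sum_iw_i\log\frac{c_{Tp}(Tx_i)}{c_q(Tx_i)}\ge H(T_*\mu)-H(\mu).\qquad\square$$

The next theorem compares an arbitrary action with the regular one. For unitary representations of groups with a positive vector, a comparison of this kind appears in [24]. Our proof is a finite version of the natural extension of ergodic theory: we pull a configuration back through $S$ until $H$ almost stops increasing.

**Theorem 5.3.** *Let $S$ be a left reversible semigroup satisfying Klawe's condition, and let it act by nonexpansive mappings on a complete CAT(1) space $X$ with $\operatorname{diam}X\le\pi/2$. Let $\mu$ be a finitely supported probability measure on $S$, let $F\subset S$ be finite, and let $\eta>0$. Then there is $y\in X$ such that*

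$$d(sy,y)\le\rho(s_*\mu,\mu)+\eta$$

*for every $s\in F$.*

*Proof.* We may assume that $F\ne\emptyset$. Let $A=\operatorname{supp}\mu$ and $E=A\cup FA$. Choose $N\in\mathbb N$ so large that

$$\delta=\frac{(|F|+1)\log|A|}{2N}$$

satisfies $\arccos e^{-\delta}\le\eta/2$.

Step 1. Construct a chain $r_0,\dots,r_N$ in $S$.

Let $r_0$ be arbitrary. Given $r_k$, use left reversibility to choose, for each $s\in F$, elements $\alpha,\beta\in S$ with

$$(5.1)\qquad sr_k\alpha=r_k\beta.$$

Choose $r_{k+1}$ in the intersection of all the resulting right ideals $r_k\alpha S$ and $r_k\beta S$. Thus, for each $s\in F$, there are $\alpha',\beta'\in S$ with

$$r_{k+1}=r_k\alpha\alpha'=r_k\beta\beta'.$$

The elements $\alpha,\beta,\alpha',\beta'$ depend on $k$ and $s$; we suppress these indices.

Step 2. Lift the measures along the chain.

For each $e\in E$, the set $\{v\mid ev\in r_NS\}$ is a nonempty right ideal. Let $v$ belong to all of them. Since $r_NS\subset r_kS$, we can choose $\xi_k(e)\in S$ with

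$$r_k\xi_k(e)=ev\qquad(0\le k\le N,\ e\in E).$$

For $k<N$, $s\in F$, and $a\in A$, put $u=\alpha'\xi_{k+1}(a)$. Then $r_k\alpha u=av$, and (5.1) gives $r_k\beta u=sav$. Consequently,

$$r_k\cdot\alpha u=r_k\cdot\xi_k(a),\qquad r_k\cdot\beta u=r_k\cdot\xi_k(sa),\qquad r_k\beta\cdot u=r_k\beta\cdot\beta'\xi_{k+1}(sa).$$

By Klawe's condition, each of these finitely many identities gives a nonempty right ideal of elements $w$ for which the two right-hand factors agree after right multiplication by $w$. Take $w$ in all these ideals, and take $x\in wX$. Then

$$(5.2)\qquad\alpha ux=\xi_k(a)x,\qquad\beta ux=\xi_k(sa)x,\qquad ux=\beta'\xi_{k+1}(sa)x.$$

Let $\mu_k$ and $\mu_{k,s}$ be the images of $\mu$ and $s_*\mu$ under the mapping $E\ni e\mapsto\xi_k(e)x$. For $k<N$, put $\nu_{k,s}=\alpha'_*\mu_{k+1}$. By (5.2),

$$\alpha_*\nu_{k,s}=\mu_k,\qquad\beta_*\nu_{k,s}=\mu_{k,s},\qquad\nu_{k,s}=\beta'_*\mu_{k+1,s}.$$

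Step 3. Select a level at which $H$ is almost constant.

By Lemma 5.2,

$$H(\mu_k)\le H(\nu_{k,s})\le H(\mu_{k+1}),\qquad H(\mu_{k,s})\le H(\nu_{k,s})\le H(\mu_{k+1,s}).$$

All these measures are supported on at most $|A|$ points. Hence $H(\mu_k)+\sum_{s\in F}H(\mu_{k,s})$ is a sum of nondecreasing sequences and takes values in $[0,N\delta]$. For some $k<N$, its increment from $k$ to $k+1$ is at most $\delta$. Fix this $k$, and put

$$p=b\mu_k,\qquad p_s=b\mu_{k,s},\qquad q_s=b\nu_{k,s}.$$

Lemma 5.2, applied to $\alpha$ and to $\beta$, gives $d(\alpha q_s,p)\le\eta/2$ and $d(\beta q_s,p_s)\le\eta/2$. Theorem 3.4 and (2.5) give $d(p_s,p)\le\rho(s_*\mu,\mu)$.

Let $y=r_kp$. By (5.1) and nonexpansiveness,

$$\begin{aligned}d(sy,y)&\le d(sr_kp,\,sr_k\alpha q_s)+d(r_k\beta q_s,\,r_kp_s)+d(r_kp_s,\,r_kp)\\&\le\eta+\rho(s_*\mu,\mu)\end{aligned}$$

for every $s\in F$. $\square$

Let $P_S$ be the set of all discrete probability measures on $S$ with the metric $\rho$. It is isometric to the nonnegative part of the unit sphere of $\ell^2(S)$, so it is a complete CAT(1) space of diameter at most $\pi/2$. By (2.5), $S$ acts on it by the nonexpansive mappings $s_*$. Finitely supported measures are dense in $P_S$. Thus Theorem 5.3 says that this action has the largest possible displacements, and the estimate cannot be improved.

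**Theorem 5.4.** *A semigroup $S$ satisfying Klawe's condition is left amenable if and only if every action of $S$ by nonexpansive mappings on a complete CAT(1) space of diameter at most $\pi/2$ has approximate common fixed points.*

*Proof.* If $S$ is left amenable, combine Theorems 5.1 and 5.3 with (2.4). Conversely, suppose that the action on $P_S$ has approximate common fixed points. They can be taken to be finitely supported, and so $S$ is left amenable by (2.4) and Theorem 5.1. $\square$

The converse implication does not use Klawe's condition. We do not know whether the direct implication holds without it.

For groups, we obtain a statement on arbitrary complete CAT(1) spaces.

**Corollary 5.5.** *Let an amenable discrete group act by isometries on a complete CAT(1) space $Y$. If some orbit has diameter at most $\pi/2$, in particular if $Y$ is a closed ball of radius $\pi/2$ about one of its points, then the action has approximate common fixed points.*

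*Proof.* The closed convex hull of the orbit is invariant and has diameter at most $\pi/2$, so Theorem 5.4 applies to it. In the second case, the orbit of the center of the ball has diameter at most $\pi/2$. $\square$

The bound $\pi/2$ on the orbit is sharp. The symmetry group of a regular simplex inscribed in $\mathbb S^n$ has an orbit of diameter $\arccos(-1/(n+1))$. It has no fixed point and, by compactness, no approximate common fixed points.

We conclude by noting that neither "amenable" nor "approximate" can be omitted, even for admissible spaces. Let $G$ be a countable group and $m$ a symmetric probability measure on $G$ with full support. The formula

$$\langle\xi,\zeta\rangle'=2\langle\xi,\zeta\rangle+\sum_{g,h\in G}\xi(g)\,m(g^{-1}h)\,\zeta(h)$$

defines an inner product on the real space $\ell^2(G)$. It is equivalent to the usual one and invariant under left translations. Its nonnegative unit vectors have positive mutual inner products, so they form an admissible complete CAT(1) space on which $G$ acts by isometries. This action has no fixed point if $G$ is infinite. Approximate common fixed points give almost invariant vectors in $\ell^2(G)$, and therefore exist only if $G$ is amenable.
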